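# Truly Block Eigensolvers Tolerate Nonlinear Bias from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast global rates for block eigensolvers mostly rest on linearity: the iterate is a product of matrices applied to an independent random start. Riemannian stochastic gradient steps and nonlinear eigenproblems both add a bias that depends on the iterate, and this argument is then lost. The general theory of the noisy power method admits a bias of norm only about $\Delta/\sqrt{nk}$, where $\Delta$ is the gap, $n$ the dimension and $k$ the block size. We prove that the polynomial dependence on $n$ disappears for every analytic bias, even one that changes adversarially with time. Let $\kappa$ be the norm of the matrix divided by its generalized $k$-th gap $\Delta_g$, and let $K=\kappa^{o(1)}(k+\log n)$. Under any analytic bias of size $\Delta_g/\sqrt K$, a randomly started block iteration reaches a small neighborhood of the global solutions in $O(\kappa K)$ steps. No noise is injected, and the $k$-th gap may be zero. Consequently, Riemannian stochastic gradient ascent converges from a random start after $\tilde O(k^2\kappa^{2+o(1)})$ samples, and projected gradient ascent solves weakly nonlinear eigenproblems globally. The proof compares two estimates of the sensitivity to the start. It is exponentially large on every failing trajectory, while a dimension-free volume growth bound makes it much smaller on average.

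## 1 INTRODUCTION

Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $1\le k<n$. A leading $k$-dimensional eigenspace is a solution of

$$\max_{X\in\mathbb R^{n\times k}:\,X^\top X=I}\ \tfrac12\operatorname{tr}(X^\top AX).\tag{1}$$

Xu and Gao (2018) call a solver *truly block* if it updates all $k$ columns together, without deflation. Many first-order solvers of this kind can be written as

$$X_{t+1}=\operatorname{orth}\Big(X_t+\alpha\big(A_t+E_t(X_tX_t^\top)\big)X_t\Big).\tag{2}$$

Here orth returns an orthonormal basis of the column space, $A_t$ is $A$ or an unbiased sample of it, and $E_t$ is a bias that depends on the current subspace.

If $E_t=0$, then $X_t$ spans the image of $X_0$ under a matrix independent of $X_0$. Anti-concentration of the start then gives rates logarithmic in $n$. A bias destroys this independence, and two remedies are known.

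The first is to track the overlap $\det(V^\top X_t)^2$ with a solution $V$. Xu and Gao used this Binet–Cauchy potential to obtain global rates for Riemannian solvers, and introduced the generalized gap to cover the case $\lambda_k=\lambda_{k+1}$. Their bounds are polynomial in the inverse of the initial overlap, whose mean under a uniform start is $1/\binom nk$.

The second is to regard the bias as adversarial noise (Hardt and Price, 2014). From a random start, the resulting norm condition is $\|E_t\|\lesssim(\lambda_k-\lambda_{k+1})/\sqrt{nk}$.

This leaves a basic question. Is fast convergence from a random start peculiar to exactly linear iterations, or does it survive every smooth bias that is moderately small relative to the gap? Problem (1) has at least $\binom nk$ critical subspaces, and on other landscapes gradient descent can need exponential time to pass a chain of saddles (Du et al., 2017). We show that fast convergence survives every such analytic bias. Our contributions are as follows.

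- We prove a general theorem for iteration (2), with one regularity condition on $E_t$ and no symmetry, randomness or gradient structure. Both the admissible bias and the number of steps depend on $n$ only through $\log n$. Their exponents in the generalized gap are $1+o(1)$.
- We extend the theorem to sampled matrices. For the unmodified stochastic Riemannian solver, the cost of a random start falls from a power of $\binom nk$ to a polynomial in $k$ and $\log n$.
- We prove that projected gradient ascent, started at random, converges linearly to the global maximizer of a weakly nonlinear eigenproblem.

The proof does not track the overlap with a solution. We show that a trajectory which is still far from the solutions must depend exponentially on its start. We then show that a curve of starting points cannot be stretched that much, except on a small set of parameters. The comparison is made at a decreasing sequence of spectral resolutions. At each resolution the eigenvalues near $\lambda_k$ are merged, so the zero-gap geometry studied by Xu and Gao is needed even when the spectrum is simple.

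Section 2 discusses earlier work and Section 3 sets up the solvers. Section 4 states and proves the theorems, and Section 5 discusses their limits. The lemmas are proved in the supplementary material, which follows the references.

## 2 RELATED WORK

Linear iterations are well understood. For Oja's method, Allen-Zhu and Li (2017) and Huang et al. (2021) obtained global block rates with logarithmic dependence on $n$. Pham et al. (2026) reduced the block method to the vector method on an exterior power, and Gu et al. (2026) gave gap-free vector rates for general matrix samples. All of these concern $E_t=0$.

Hardt and Price (2014) allowed arbitrary errors in the power method. Aguié et al. (2026) proved accelerated rates under the same conditions, and showed that the conditions are tight for adversarial errors. Any improvement must therefore use more than the size of the error. We use its regularity as a function of the iterate.

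For the stochastic Riemannian solver, Balsubramani et al. (2013) treated $k=1$, which is Krasulina's method. Xu and Gao (2018) gave the global block analysis described above. Tang (2019) proved local linear convergence on low-rank data, under the name Matrix Krasulina. Alimisis and Vandereycken (2024) analyzed the deterministic solver through geodesic convexity. Table 1 compares the closest results.

**Table 1: Guarantees for truly block iterations**

| Analysis | Bias allowed | Start | Gap | Dependence on $n$ |
|---|---|---|---|---|
| Hardt and Price (2014); Aguié et al. (2026) | any, of norm $\lesssim\Delta_k/\sqrt{nk}$ | random | $\Delta_k$ | polynomial, in the bias |
| Xu and Gao (2018) | that of the Riemannian step | random | $\Delta_g$ | a power of $\binom nk$ |
| Tang (2019) | that of the Riemannian step | warm | $\Delta_k$, rank-$k$ data | none |
| Huang et al. (2021) | none | random | $\Delta_k$ | logarithmic |
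| Theorems 4.1 and 4.2 | any regular one, of size $\lesssim\Delta_g/\sqrt K$ | random | $\Delta_g$ | logarithmic |

For eigenvector-dependent nonlinear eigenproblems, Cai et al. (2018) proved global convergence of the self-consistent field iteration under a gap condition and a small Lipschitz constant. Each of its steps solves a linear eigenproblem, whereas a step of (2) uses one block product. In general nonconvex optimization, efficient escape from saddles is obtained by injecting noise (Jin et al., 2017). Fast rates from a random start alone are known for particular models, such as Gaussian phase retrieval (Chen et al., 2019) and orthogonal dictionary learning (Gilboa et al., 2019).

Several of our tools have classical sources. Bounding the length of an evolving curve by repeated subdivision is the method of Yomdin (1987). We need a version whose constants do not depend on the dimension or on the number of saddles. The almost monotone quotient in Lemma 4.8 is in the spirit of the logarithmic convexity method of Agmon and Nirenberg (1967). Lemma 4.6 adapts the ascent argument of Journée et al. (2010), and we use it as an "improve or localize" principle (Jin et al., 2018). The elimination in Lemma 4.10 follows the pattern of cyclic reduction.

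## 3 PRELIMINARIES

### 3.1 The Grassmannian and Its Complexification

We write $\|\cdot\|$ for the spectral norm and $d$ for the distance it induces. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. Transposition never includes conjugation.

Let $\mathcal G$ be the set of real orthogonal projectors of rank $k$, and put

$$\mathcal G_{\mathbb C}=\{P\in\mathbb C^{n\times n}:P^\top=P=P^2,\ \operatorname{rank}P=k\},\qquad \mathcal U_\tau=\{P\in\mathcal G_{\mathbb C}:d(P,\mathcal G)<\tau\}.$$

Every $P\in\mathcal G_{\mathbb C}$ equals $Y(Y^\top Y)^{-1}Y^\top$ for any basis $Y$ of its range. We fix a width $\tau\in(0,1/4]$. Throughout, $c$ and $C$ denote small and large positive constants that depend only on $\tau$.

The *chart at* $Q\in\mathcal G$ uses an orthonormal basis in which $Q=\operatorname{diag}(I_k,0)$. It sends $Z\in\mathbb C^{(n-k)\times k}$ to the projector $P(Z)$ whose range is spanned by $\binom IZ$. Its inverse is $Z=P_{21}P_{11}^{-1}$. These maps are holomorphic and $C$-Lipschitz for $\|Z\|\le1/2$ and $\|P-Q\|\le1/4$, respectively. In the latter region $\|Z\|\le2\|P-Q\|$.

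For $\|g-I\|\le c$ and $P\in\mathcal U_{1/4}$, the element of $\mathcal G_{\mathbb C}$ with range $g\operatorname{ran}P$ is

$$g\cdot P=gP\big(I+P(g^\top g-I)P\big)^{-1}Pg^\top.\tag{3}$$

This expression is holomorphic and $C$-Lipschitz in $(g,P)$, in both norms. With $P_t=X_tX_t^\top$, iteration (2) reads

$$P_{t+1}=\big(I+\alpha A_t+\alpha E_t(P_t)\big)\cdot P_t.$$

**Definition.** A map $E:\mathcal G\to\mathbb R^{n\times n}$ is *$\epsilon$-regular* if it extends holomorphically to $\mathcal U_\tau$ with $\|E\|\le\epsilon$ there, and if

$$\|E(P)-E(Q)\|_F\le\epsilon\|P-Q\|_F\qquad(P,Q\in\mathcal G).$$

### 3.2 First-Order Solvers

**Solver 1: biased subspace iteration.** This is (2) with $A_t=A$ and arbitrary regular maps $E_t$. It is the noisy power method for $A+\alpha^{-1}I$, with an error that depends on the iterate.

**Solver 2: stochastic Riemannian gradient.** The update analyzed by Xu and Gao is $X_{t+1}=\operatorname{orth}(X_t+\alpha(I-P_t)A_tX_t)$. Observe that

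$$\big(X+\alpha(I-P)A_tX\big)\big(I+\alpha X^\top A_tX\big)=\big(I+\alpha A_t+\alpha^2(I-P)A_tPA_t\big)X.$$

If $\alpha\|A_t\|<1$, the solver is therefore exactly (2) with

$$E_t(P)=\alpha(I-P)A_tPA_t,\tag{4}$$

which is $2\alpha\|A_t\|^2$-regular.

**Solver 3: projected gradient for a nonlinear eigenproblem.** Let $h$ be a differentiable function on the symmetric matrices, and consider

$$\max_{P\in\mathcal G}\ \operatorname{tr}(AP)+h(P).\tag{5}$$

Projected gradient ascent in $X$ is (2) with $A_t=A$ and $E_t=\nabla h$. Hartree–Fock type energies have $h(P)=\frac12\langle P,\mathcal WP\rangle$ for a self-adjoint linear map $\mathcal W$. If $\|\mathcal WS\|\le w\|S\|$ for all symmetric $S$, then the eigenvalues of $\mathcal W$ lie in $[-w,w]$, and $\nabla h$ is $2w$-regular.

## 4 Theoretical Analysis

### 4.1 Notions and Notations

Assume that $A$ is not a multiple of $I$. Let $b\ge\|A\|$, and let $v_1,\dots,v_n$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_n$. The suboptimality and the solution set are

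$$\Phi(P)=\sum_{i\le k}\lambda_i-\operatorname{tr}(AP),\qquad\mathcal V=\{P\in\mathcal G:\Phi(P)=0\}.$$

Put $\Delta_k=\lambda_k-\lambda_{k+1}$. The *generalized gap* $\Delta_g$ of Xu and Gao is $\Delta_k$ if this is positive. Otherwise it is the distance from $\lambda_k$ to the nearest different eigenvalue. Thus $0<\Delta_g\le2b$.

For a resolution $r>0$, let $\Pi_+$ and $\Pi_-$ be the spectral projectors of $A$ for $[\lambda_k+r,\infty)$ and $(-\infty,\lambda_k-r]$. Define

$$\psi_r(P)=\max\{\|\Pi_-P\|,\|\Pi_+(I-P)\|\},\qquad\mathcal V(r)=\{P\in\mathcal G:\psi_r(P)=0\}.$$

The set $\mathcal V(r)$ solves (1) for the matrix obtained by replacing all eigenvalues in $(\lambda_k-r,\lambda_k+r)$ by $\lambda_k$. In particular,

$$\mathcal V(r)=\mathcal G\ \text{ for }r>2b,\qquad\mathcal V(r)=\mathcal V\ \text{ for }r\le\Delta_g.$$

Fix $\theta\in(0,1]$ and $\delta\in(0,1/2)$. For $0<\rho\le2b$, put

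$$K(\rho)=C_\theta\,(b/\rho)^\theta\,\big(k+\log(n/\delta)\big),$$

where $C_\theta$ is any sufficiently large constant, depending only on $\theta$ and $\tau$.

### 4.2 Main Results

**Theorem 4.1.** *Let $A_t=A$, $0<\alpha\le c/b$ and $0<\rho\le2b$. Put $K=K(\rho)$ and $T=\lceil K/(\alpha\rho)\rceil$. Let $E_0,E_1,\dots$ be any fixed $\epsilon$-regular maps with*

$$\epsilon\le\rho/\sqrt K.$$

*If $P_0$ is uniform on $\mathcal G$, then the following hold with probability at least $1-\delta$.*

*(a) With no assumption on the gaps, $\Phi(P_T)\le Ck\rho$.*

*(b) If $\rho=\Delta_g$, then for every $t\ge T$,*

$$d(P_t,\mathcal V)\le C\big(e^{-\alpha\Delta_gt/4}+\epsilon/\Delta_g\big).$$

*The same holds for $P_0=W\cdot U$, where $U$ is uniform on $\mathcal G$ and $W$ is a fixed real matrix with $\|W-I\|\le c$.*

**Theorem 4.2.** *Suppose that $\|A_t\|\le b$ and $\mathbb E[A_t\mid A_0,\dots,A_{t-1}]=A$. Put $K=K(\Delta_g)$ and $\ell=\log(nN/\delta)$, and assume*

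$$N\ge C(K+\ell)^2\ell^5(b/\Delta_g)^2.$$

*Let the $E_t$ be possibly random $\epsilon$-regular maps with $\epsilon\le c\Delta_g/\sqrt K$. Let $P_0$ be uniform and independent of $(A_t,E_t)_{t\ge0}$. Run (2) for $N$ steps with $\alpha=K/(\Delta_gN)$, and then for $N$ steps with $\alpha=\ell/(\Delta_gN)$. With probability at least $1-3\delta$,*

$$d(P_{2N},\mathcal V)\le C\left(\frac{b\,\ell^{5/2}}{\Delta_g\sqrt N}+\frac\epsilon{\Delta_g}\right).$$

*Solver 2 satisfies the condition on $E_t$, and for it the term $\epsilon/\Delta_g$ can be omitted.*

**Theorem 4.3.** *Suppose that $\Delta_k>0$ and that $\nabla h$ is $\epsilon$-regular with $\epsilon\le\Delta_k/\sqrt K$, where $K=K(\Delta_k)$. Then (5) has a unique maximizer $P_\star$. Run Solver 3 from a uniform start with $0<\alpha\le c/b$, and put $T=\lceil K/(\alpha\Delta_k)\rceil$. With probability at least $1-\delta$,*

$$\|P_t-P_\star\|\le Ce^{-\alpha\Delta_k(t-T)/4}\qquad\text{for all }t\ge T.$$

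**Remark 1.** The proof allows $C_\theta=\exp(O(\theta^{-1}\log(2/\theta)))$. For large $\kappa=b/\Delta_g$, optimizing $\theta$ gives

$$K=e^{O(\sqrt{\log\kappa\,\log\log\kappa})}\big(k+\log(n/\delta)\big).$$

This yields the bounds in the abstract. The Binet–Cauchy potential of $P$ relative to a nearest solution is at most $k\,d(P,\mathcal V)^2$. For Solver 2 it is therefore $\tilde O(kb^2/(\Delta_g^2N))$, with no factor involving the initial overlap.

**Remark 2.** Some regularity is necessary. Take $k=1$ and $A=\Delta vv^\top$ with $\|v\|=1$. Set $E(P)=-AP$ when $\|Pv\|\le10/\sqrt n$, and $E(P)=0$ otherwise. Then $\|E\|\le10\Delta/\sqrt n$, yet by Markov's inequality the iterate never moves with probability at least $0.99$.

For the same matrix, the constant bias $E=-A$ has size $\Delta$ and stops every trajectory. With $E=0$, order $\log n/(\alpha\Delta)$ steps are needed. Thus the exponents of the gap in the bias condition and in the number of steps are optimal up to $o(1)$.

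### 4.3 Proofs

For Lemmas 4.4–4.8 and Theorems 4.1 and 4.3, we multiply $A,E_t,b,\rho,\epsilon$ by $\alpha$. Hence we may assume $\alpha=1$, $b\le c$ and $\epsilon\le4b$. With $M=I+A$, the iteration is

$$P_{t+1}=(M+E_t(P_t))\cdot P_t.\tag{6}$$

The first three lemmas are elementary.

**Lemma 4.4.** *For $P\in\mathcal G$, we have $\psi_r(P)\le d(P,\mathcal V(r))\le8\psi_r(P)$.*

**Lemma 4.5.** *If $\epsilon\le c\Delta_g$ and $d(P_{t_0},\mathcal V)\le1/2$, then for all $t\ge t_0$,*
$$d(P_t,\mathcal V)\le C\big(e^{-\Delta_g(t-t_0)/2}+\epsilon/\Delta_g\big).$$

**Lemma 4.6.** $\Phi(P_{t+1})\le\Phi(P_t)-\frac1{16}\|P_{t+1}-P_t\|_F^2+4k\epsilon^2$.

Near $\mathcal V(r)$, trajectories separate at a rate $O(r)$, however wide the spectrum is.

**Lemma 4.7.** *There are positive constants $\eta_0\le1/20$, $c_1\le1$ and $L\ge3$ with the following property. Let $\epsilon\le r\le4b$, and let $m$ be an integer with $c_1/2\le mr\le c_1$. Suppose that $P_t\in\mathcal G$ and $d(P_t,\mathcal V(r))\le\eta_0$.*

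*(a) The map given by steps $t,\dots,t+m-1$ of (6) is holomorphic and $L$-Lipschitz on $\{P\in\mathcal G_{\mathbb C}:\|P-P_t\|<\eta_0\}$.*

*(b) For some $t'\in[t,t+m)$, we have $\Phi(P_{t'})\le Ckr$.*

To measure sensitivity, let $\Omega$ be uniform on the Frobenius unit sphere of the real skew-symmetric matrices, independently of $U$. For real $s$, let $P_t(s)$ be the trajectory started at

$$P_0(s)=W\cdot\big(e^{s\Omega}Ue^{-s\Omega}\big).$$

Thus $P_t=P_t(0)$. A prime on $P_t(s)$ denotes the derivative in $s$.

**Lemma 4.8.** *There is a constant $c_2\in(0,1/2]$ with the following property. Suppose that $r\le4b$, $\epsilon\le c_2r$ and $\epsilon^2t\le c_2r$. For every $U$ such that $d(P_t,\mathcal V(r))>\eta_0$,*

$$\mathbb E_\Omega\|P_t'(0)\|\ge\frac cn\,e^{rt/8}.$$

For a compact interval $\omega$, let $\mathbb D_\omega$ be the open complex disc with the same midpoint and radius $4|\omega|$. If $\omega'\subset\omega$, then $\mathbb D_{\omega'}\subset\mathbb D_\omega$. The next covering bound has no dependence on $n$.

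**Lemma 4.9.** *Let $Z:\mathbb D_\omega\to\mathbb C^{n\times n}$ be holomorphic, with $\|Z\|\le\Lambda$ and $\Lambda\ge3$. Call $\omega'\subset\omega$ flat if $Z(\mathbb D_{\omega'})$ has diameter at most $1$.*

*(a) The interval $\omega$ is covered by at most $9\Lambda$ flat intervals.*

*(b) The set $\{s\in\omega:\|Z(s)\|\le2\}$ is covered by at most $C\log^3\Lambda$ flat intervals.*

The last lemma removes sampling noise by a change of coordinates.

**Lemma 4.10.** *Let $M$ be symmetric with spectrum in $[1/2,2]$. Let $R_1,\dots,R_N$ be real $n\times n$ martingale differences with $\|R_t\|\le\sigma$. Put $\ell=\log(nN/\delta)$ and assume $\sigma\sqrt N\ell^{5/2}\le c$. With probability at least $1-\delta$, there are real matrices $W_0,\dots,W_N$, determined by the $R_t$, such that*

$$(I+R_{t+1})MW_t=W_{t+1}M,\qquad\|W_t-I\|\le C\sigma\sqrt N\,\ell^{3/2}.$$

#### Proof of Theorem 4.1

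*Step 1: the schedule.* Take the constant in $b\le c$ so small that $4b\le c_1$. Let $J\ge1$ be the least integer with $2^J\rho>2b$. For $0\le j\le J$, put

$$r_j=2^{J-j}\rho,\qquad m_j=2^j\lfloor c_1/r_0\rfloor,\qquad B_j=\lceil2^{\theta j}B\rceil.$$

Then $r_0\le4b$ and $c_1/2\le m_jr_j\le c_1$. We will choose an integer $p\ge2$ depending only on $\theta$ and $\tau$. After that we take $B=C'_\theta(k+\log(n/\delta))\ge p$, with $C'_\theta$ sufficiently large.

Divide time into stages $j=0,\dots,J-1$. Stage $j$ starts at $T_j$ and consists of $B_j$ *epochs* of $pm_j$ steps each. Thus $T_0=0$ and $T_{j+1}=T_j+B_jpm_j$. Summing gives $T_J+m_J\le CpB(b/\rho)^\theta/\rho$. For sufficiently large $C_\theta$, it follows that

$$T_J+m_J\le c_2K/\rho\le T/2,\qquad\epsilon^2T_J\le c_2\rho,\qquad\epsilon\le c_2\rho.\tag{7}$$

The *checkpoints of level $j$* are the times $T_j+im_j$ in $[T_j,T_{j+1})$. The time $T_J$ is the only checkpoint of level $J$. A checkpoint $t$ of level $j$ is *good* if $d(P_t,\mathcal V(r_j))\le\eta_0$, and *bad* otherwise. All checkpoints of level $0$ are good, since $\mathcal V(r_0)=\mathcal G$. We will bound the probability that a given checkpoint is the first bad one.

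*Step 2: few epochs move the iterate.* Put $\eta=\eta_0L^{-p}$. An epoch from $t_1$ to $t_2$ is *active* for a trajectory if $\|P_{t_2}-P_{t_1}\|>\eta$.

Suppose that $j<J$ and that $T_j$ is good. Lemma 4.7(b) gives a time $t'$ in the first epoch of stage $j$ with $\Phi(P_{t'})\le Ckr_j$. Lemma 4.6 and (7) give

$$\sum_{t'\le i<T_J}\|P_{i+1}-P_i\|_F^2\le Ckr_j+Ck\epsilon^2T_J\le Ckr_j.$$

By Cauchy–Schwarz, every later active epoch of stage $j$ contributes at least $\eta^2/(pm_j)$ to this sum. The stage therefore has at most $1+Ckp\eta^{-2}$ active epochs. We take $C'_\theta$ so large that this is at most $B/p\le B_j/p$.

*Step 3: the length of a curve of trajectories.* Fix a checkpoint $t$ of level $j\ge1$, and put $\bar B_j=\sum_{i\le j}B_i$. Fix $U$ and $\Omega$. Let $S$ be the set of $s\in[0,1]$ for which all checkpoints before $t$ are good. We claim that

$$\int_S\|P_t'(s)\|\,ds\le p^{C_3\bar B_j},\tag{8}$$

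where $C_3$ does not depend on $p$ or $\theta$.

At most $\bar B_j$ epochs are completed by time $t$. Split $S$ into at most $2^{\bar B_j}$ classes according to which of these epochs are active, and fix a nonempty class $S'$. By Step 2, it has at most $\bar B_j/p$ active epochs.

Call an interval $\omega$ *tame at time $i$* if $P_i(\cdot)$ extends to a holomorphic map $\mathbb D_\omega\to\mathcal G_{\mathbb C}$ whose image has diameter at most $\eta$. Since $\|\Omega\|\le1$, formula (3) shows that $[0,1]$ is covered by $C/\eta\le e^{Cp}$ intervals that are tame at time $0$. We refine this cover epoch by epoch, discarding intervals that miss $S'$.

Let $\omega$ be tame at the start $t_1$ of an epoch, and pick $s_*\in\omega\cap S'$. Let $t_2\le t$ be a checkpoint within this epoch or at its end. All checkpoints in $[t_1,t_2)$ are good for $s_*$. We may therefore apply Lemma 4.7(a) at each of them in turn, because before each application the distance from the trajectory of $s_*$ is at most $L^{p-1}\eta<\eta_0$. Hence $P_{t_2}(\cdot)$ extends holomorphically to $\mathbb D_\omega$, with

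$$\|P_{t_2}(\zeta)-P_{t_2}(s_*)\|\le\eta_0,\qquad\|P_{t_2}(\zeta)\|\le2.\tag{9}$$

When $t_2$ is the end of the epoch, apply Lemma 4.9 to

$$Z(\zeta)=\eta^{-1}\big(P_{t_2}(\zeta)-P_{t_1}(s_*)\big),\qquad\Lambda=3/\eta\le e^{Cp}.$$

Its flat intervals are tame at time $t_2$. There are two cases.

- If the epoch is active for $S'$, part (a) replaces $\omega$ by at most $e^{Cp}$ intervals.
- If it is inactive, then $\|Z(s)\|\le2$ for all $s\in\omega\cap S'$. Part (b) covers this set by at most $Cp^3$ intervals.

After the last completed epoch, $S'$ is thus covered by at most

$$e^{Cp}\,(Cp^3)^{\bar B_j}\,(e^{Cp})^{\bar B_j/p}\le p^{C\bar B_j}$$

tame intervals. On each of them, (9) holds with $t_2=t$. Cauchy's estimate gives $\|P_t'(s)\|\le1/|\omega|$ on $\omega$, so each interval contributes at most $1$ to the integral. Summing over the classes proves (8).

*Step 4: comparison of the two estimates.* For each fixed $s$, the pair $(e^{s\Omega}Ue^{-s\Omega},\Omega)$ has the same law as $(U,\Omega)$. It generates the same curve, with the parameter shifted by $s$. Taking expectations in (8) therefore gives

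$$\mathbb E\big[\|P_t'(0)\|\,\mathbf 1\{\text{all checkpoints before }t\text{ are good}\}\big]\le p^{C_3\bar B_j}.$$

Goodness at $s=0$ depends on $U$ alone, and (7) permits Lemma 4.8 with $r=r_j$. Hence

$$\Pr(t\text{ is the first bad checkpoint})\le Cn\,p^{C_3\bar B_j}e^{-r_jt/8}.\tag{10}$$

Since $t\ge B_{j-1}pm_{j-1}$ and $1-2^{-\theta}\ge\theta/2$,

$$\frac{r_jt}8\ge\frac{c_1p}{64}\,2^{\theta j}B,\qquad\bar B_j\le\frac4\theta\,2^{\theta j}B.$$

Choose $p=O(\theta^{-1}\log(2/\theta))$ such that $c_1p/64\ge4C_3\theta^{-1}\log p+2$. Then (10) is at most $Cn\exp(-2\cdot2^{\theta j}B)$. There are at most $pB_j\le2p\exp(2^{\theta j}B)$ checkpoints of level $j$. The probability that any checkpoint is bad is therefore at most

$$Cnp\sum_{j\ge1}e^{-2^{\theta j}B}\le Cnp\,\theta^{-1}e^{-B}\le\delta,$$

for sufficiently large $C'_\theta$.

*Step 5: conclusion.* With probability at least $1-\delta$, we have $d(P_{T_J},\mathcal V(\rho))\le\eta_0$. By Lemma 4.7(b) and (7), $\Phi(P_{t'})\le Ck\rho$ for some $t'\le T$. By Lemma 4.6, $\Phi$ increases by at most $4k\epsilon^2T\le Ck\rho$ between $t'$ and $T$. This proves (a).

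If $\rho=\Delta_g$, then $\mathcal V(\rho)=\mathcal V$. Lemma 4.5 with $t_0=T_J\le t/2$ proves (b). ∎

#### Proof of Theorem 4.2

We return to the original scaling. In the first phase, put $M=I+\alpha A$ and $R_{t+1}=\alpha(A_t-A)M^{-1}$. Then

$$I+\alpha A_t=(I+R_{t+1})M,\qquad\|R_{t+1}\|\le4\alpha b.$$

The assumption on $N$ makes $\alpha b\sqrt N\ell^{5/2}$ smaller than any required constant. Lemma 4.10 therefore applies.

Condition on $(A_t,E_t)_{t\ge0}$, on the event that the lemma succeeds. The start is still uniform. The projectors $\tilde P_t=W_t^{-1}\cdot P_t$ satisfy

$$\tilde P_{t+1}=\big(M+\alpha\tilde E_t(\tilde P_t)\big)\cdot\tilde P_t,\qquad\tilde E_t(P)=W_{t+1}^{-1}E_t(W_t\cdot P)W_t.$$

By (3), the maps $\tilde E_t$ are $C\epsilon$-regular with width $\tau/2$, and $\|\tilde P_t-P_t\|\le C\|W_t-I\|$. Apply Theorem 4.1(b) with this width, with $W=W_0^{-1}$ and with $T=N$. With total probability at least $1-2\delta$,

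$$d(P_N,\mathcal V)\le C\big(e^{-K/4}+\epsilon/\Delta_g+\|W_N-I\|\big)\le1/4.$$

Apply Lemma 4.10 again to the second phase. Except with probability $\delta$, the new coordinate changes lie within $Cb\ell^{5/2}/(\Delta_g\sqrt N)$ of $I$. The transformed trajectory starts within $1/2$ of $\mathcal V$. By Lemma 4.5, it ends within $C(e^{-\ell/2}+\epsilon/\Delta_g)$ of $\mathcal V$. Since $e^{-\ell/2}\le N^{-1/2}$ and $\Delta_g\le2b$, transforming back gives the stated bound.

For Solver 2, formula (4) allows $\epsilon=2(K+\ell)b^2/(\Delta_gN)$ in both phases. The assumption on $N$ gives both $\epsilon\le c\Delta_g/\sqrt K$ and $\epsilon/\Delta_g\le b/(\Delta_g\sqrt N)$. ∎

#### Proof of Theorem 4.3

Rescale so that $\alpha=1$. Let $\Pi$ be the top-$k$ projector of $A$, and use the chart at $\Pi$. Here $M=\operatorname{diag}(M_1,M_2)$ and $\|M_2\|\|M_1^{-1}\|\le1-\Delta_k/2$. By formula (11) below, with $D=M$, one step is

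$$Z\mapsto M_2ZM_1^{-1}+H(Z),$$

where $H$ is holomorphic and $\|H\|\le C\epsilon$ on $\|Z\|<10\eta_0$. Since $K$ is large, this map sends the ball $\|Z\|\le4\eta_0$ into itself. By Cauchy's estimate it contracts this ball by a factor $1-\Delta_k/4$. Theorem 4.1(b) puts $P_T$ in the ball with probability at least $1-\delta$. It remains to show that every maximizer $P_\star$ of (5) is the fixed point in the ball.

Stationarity means that $P_\star$ commutes with $A'=A+\nabla h(P_\star)$. Thus $P_\star$ is a fixed point of the iteration. The $k$-th gap of $A'$ is at least $\Delta_k-2\epsilon$.

Suppose that $P_\star$ is not the top-$k$ projector of $A'$. A common eigenbasis then contains unit vectors $w\in\operatorname{ran}P_\star$ and $u\in\ker P_\star$ with $u^\top A'u-w^\top A'w\ge\Delta_k-2\epsilon$. Rotating $w$ to $u$ raises $\operatorname{tr}(AP)$ by at least $\Delta_k-4\epsilon$. Along this quarter turn the derivative of $h$ has modulus at most $2\epsilon$, so $h$ falls by at most $\pi\epsilon$. This contradicts maximality, because $\epsilon<\Delta_k/8$.

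Hence $P_\star$ is the top-$k$ projector of $A'$. The Davis–Kahan theorem gives $\|P_\star-\Pi\|\le\epsilon/(\Delta_k-\epsilon)\le\eta_0$, so $P_\star$ lies in the ball. ∎

## 5 Discussions

Fast convergence of a randomly started block iteration persists under analytic biases that are nearly as large as the generalized gap. The reason is that a failing trajectory must have had an expanding direction throughout its past. Analyticity and approximate ascent prevent such expansion on most starting points.

Several questions remain. We do not know whether the factor $\kappa^{o(1)}$, the additive $k$ in the number of steps, or the factor $\sqrt K$ in the bias condition is necessary. The constants are far from practical, and the step sizes in Theorem 4.2 use the gap. Analyticity is essential to our length bound (8), and we do not know whether a Lipschitz condition alone would suffice for blocks. Finally, the bias may depend on the trajectory only through the current subspace. Momentum and variance-reduced solvers carry additional state and are not covered.

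## References

S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 20, 1967.

P. Aguié, M. Even, and L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. In *ICML*, 2026. arXiv:2602.03682.

F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of steepest descent. *J. Optim. Theory Appl.*, 203, 2024.

Z. Allen-Zhu and Y. Li. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. In *FOCS*, 2017.

A. Balsubramani, S. Dasgupta, and Y. Freund. The fast convergence of incremental PCA. In *NIPS*, 2013.

Y. Cai, L.-H. Zhang, Z. Bai, and R.-C. Li. On an eigenvector-dependent nonlinear eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, 39, 2018.

Y. Chen, Y. Chi, J. Fan, and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.*, 176, 2019.

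S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In *NIPS*, 2017.

D. Gilboa, S. Buchanan, and J. Wright. Efficient dictionary learning with gradient descent. In *ICML*, 2019.

A. Gu, S. Kumar, K. Tian, and C. Yang. Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy. arXiv:2609.26508, 2026.

M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. In *NIPS*, 2014.

D. Huang, J. Niles-Weed, and R. Ward. Streaming k-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates. In *COLT*, 2021.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *ICML*, 2017.

C. Jin, P. Netrapalli, and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. In *COLT*, 2018.

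M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre. Generalized power method for sparse principal component analysis. *JMLR*, 11, 2010.

T. Pham, A. Rinaldo, and P. Sarkar. Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332, 2026.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

C. Tang. Exponentially convergent stochastic k-PCA without variance reduction. In *NeurIPS*, 2019.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

Z. Xu and X. Gao. On truly block eigensolvers via Riemannian optimization. In *AISTATS*, 2018.

Y. Yomdin. Volume growth and entropy. *Israel J. Math.*, 57, 1987.

## Supplementary Material

Throughout, $\mu=1+\lambda_k$, $\Pi$ is the projector onto $\operatorname{span}(v_1,\dots,v_k)$, and $\mathcal M$ is the linear map $Y\mapsto MYM^{-1}$. We use the identity $\|(I-\Pi)P\|=\|\Pi(I-P)\|$ for real orthogonal projectors of equal rank.

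### Proof of Lemma 4.4

The function $\psi_r$ is $1$-Lipschitz and vanishes on $\mathcal V(r)$, which gives the first inequality.

For the second, we may assume $\psi=\psi_r(P)<1/8$, since $\mathcal G$ has diameter at most $1$. Put $\Pi_0=I-\Pi_+-\Pi_-$, $R=P-\Pi_+$ and $\tilde P=\Pi_++\Pi_0P\Pi_0$. Then $\|R(I-\Pi_0)\|\le2\psi$, and

$$P-\tilde P=R(I-\Pi_0)+(I-\Pi_0)R\Pi_0$$

has norm at most $4\psi<1/2$. Round the eigenvalues of $\tilde P$ to $0$ or $1$. By Weyl's inequality, this gives a rank-$k$ projector within $4\psi$ of $\tilde P$. It fixes $\operatorname{ran}\Pi_+$ and annihilates $\operatorname{ran}\Pi_-$, so it belongs to $\mathcal V(r)$. ∎

### Proof of Lemma 4.5

Take $r=\Delta_g$ and $g=M+E_t(P_t)$. The eigenvalues of $M$ are at most $\mu-r$ on $\operatorname{ran}\Pi_-$ and at least $\mu$ on its complement. For nonzero $w\in\operatorname{ran}P_t$, put $x(w)=\|\Pi_-w\|/\|(I-\Pi_-)w\|$. If $x(w)\le1$, then

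$$x(gw)\le\frac{(\mu-r)x(w)+2\epsilon}{\mu-2\epsilon}\le(1-r/2)x(w)+C\epsilon\le1.$$

The condition $x\le1$ holds at time $t_0$, and $g$ maps $\operatorname{ran}P_t$ onto $\operatorname{ran}P_{t+1}$. Iterating gives

$$\|\Pi_-P_t\|\le e^{-r(t-t_0)/2}+C\epsilon/r.$$

If $\Delta_k>0$, then $\Pi_-=I-\Pi$, and so $\psi_r(P_t)=\|\Pi_-P_t\|$.

If $\Delta_k=0$, the eigenvalues of $M$ are at least $\mu+r$ on $\operatorname{ran}\Pi_+$ and at most $\mu$ on its complement. The matrix $g^{-\top}=M^{-1}+O(\epsilon)$ maps $\ker P_t$ onto $\ker P_{t+1}$. The same argument gives the same bound for $\|\Pi_+(I-P_t)\|$.

In both cases Lemma 4.4 finishes the proof. ∎

### Proof of Lemma 4.6

Let $X$ be an orthonormal basis for $P_t$, and let $E=E_t(P_t)$. The polar factor $X^+$ of $(M+E)X$ is an orthonormal basis for $P_{t+1}$. It maximizes $\langle(M+E)X,\cdot\rangle$ among matrices with orthonormal columns. With $Y=X^+-X$, this gives $\langle MX,Y\rangle\ge-\sqrt k\,\epsilon\|Y\|_F$. Since $M\succeq I/2$,

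$$\Phi(P_t)-\Phi(P_{t+1})=2\langle MX,Y\rangle+\langle Y,MY\rangle\ge\tfrac14\|Y\|_F^2-4k\epsilon^2.$$

Finally, $\|P_{t+1}-P_t\|_F\le2\|Y\|_F$. ∎

### Proof of Lemma 4.7

Choose $\eta_0\le1/20$ so that, in every chart, $\|Z\|<10\eta_0$ implies $P(Z)\in\mathcal U_\tau$. Take $Q\in\mathcal V(r)$ with $\|P_t-Q\|\le\eta_0$.

Let $D$ be obtained from $M$ by replacing its eigenvalues in $(\mu-r,\mu+r)$ by $\mu$. Then $\|M-D\|\le r$. In the chart at $Q$,

$$D=\operatorname{diag}(D_1,D_2),\qquad D_1\succeq\mu I,\qquad0\prec D_2\preceq\mu I.$$

At step $i$, put $\Gamma=M-D+E_i(P(Z))$, so that $\|\Gamma\|\le2r$. The step is

$$Z^+=(D_2Z+\Gamma_{21}+\Gamma_{22}Z)(D_1+\Gamma_{11}+\Gamma_{12}Z)^{-1}=D_2ZD_1^{-1}+H_i(Z).\tag{11}$$

On $\|Z\|<10\eta_0$, the remainder $H_i$ is holomorphic, and $\|H_i\|\le C\|\Gamma\|\le C_0r$ for an absolute constant $C_0\ge1$. Thus $\|Z^+\|\le\|Z\|+C_0r$.

Set $c_1=\eta_0/C_0$. Then $m$ steps map $\{\|Z\|<8\eta_0\}$ holomorphically into $\{\|Z\|<9\eta_0\}$. By Cauchy's estimate along complex lines, this map is $3$-Lipschitz on $\{\|Z\|\le4\eta_0\}$. That ball contains the coordinate of every $P$ with $\|P-P_t\|<\eta_0$. This proves (a).

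For (b), choose the basis so that $D_1=\operatorname{diag}(a_j)$ and $D_2=\operatorname{diag}(d_i)$. For real $Z$, we have $I-P_{11}\preceq Z^\top Z$ and $P_{22}\preceq ZZ^\top$. Therefore

$$\operatorname{tr}D(Q-P)=\operatorname{tr}\big((D_1-\mu I)(I-P_{11})\big)+\operatorname{tr}\big((\mu I-D_2)P_{22}\big)\le\sum_{i,j}(a_j-d_i)Z_{ij}^2.$$

Now $1-(d_i/a_j)^2\ge(a_j-d_i)/2$. Since the matrices in (11) have $k$ columns, also $\|Z^+\|_F^2\le\|D_2ZD_1^{-1}\|_F^2+Ckr$. As $Q$ maximizes $\operatorname{tr}(DP)$ on $\mathcal G$, we obtain

$$\Phi(P)\le\operatorname{tr}D(Q-P)+2kr\le2\big(\|Z\|_F^2-\|Z^+\|_F^2\big)+Ckr.$$

The average over $m$ steps is at most $2k/m+Ckr\le Ckr$. ∎

### Proof of Lemma 4.8

For $P\in\mathcal G$, let $\mathcal T_P=\{\Xi\in\mathbb R^{n\times n}:\Xi=(I-P)\Xi P\}$. The tangent vectors at $P$ are the matrices $\xi+\xi^\top$ with $\xi\in\mathcal T_P$. Hence every linear functional on them is $\langle\Xi,\cdot\rangle$ for a unique $\Xi\in\mathcal T_P$. We choose such a functional at time $t$ and pull it back to the start.

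*Pulling back.* Let $P^+=g\cdot P$, where the real matrices $g$ and $P$ depend on a parameter. Differentiate $(I-P^+)gP=0$ and multiply on the right by $g^{-1}P^+$. This gives

$$\dot P^+P^+=(I-P^+)(\dot g+g\dot P)g^{-1}P^+.$$

For $\Xi\in\mathcal T_{P^+}$, it follows that

$$\langle\Xi,\dot P^+\rangle=\langle g^\top\Xi g^{-\top},\dot P\rangle+\langle\Xi g^{-\top},\dot g\rangle,\qquad g^\top\Xi g^{-\top}\in\mathcal T_P.\tag{12}$$

In (6), regularity gives $\|g-M\|\le\epsilon$ and $\|\dot g\|_F\le\epsilon\|\dot P\|_F$. Thus any $\Xi_t\in\mathcal T_{P_t}$ has pullbacks $\Xi_i\in\mathcal T_{P_i}$, not depending on $\Omega$, such that $\langle\Xi_i,P_i'(0)\rangle$ is the same for all $i\le t$ and

$$\Xi_{i-1}=\mathcal M\Xi_i+e_i,\qquad\|e_i\|_F\le C\epsilon\|\Xi_i\|_F.\tag{13}$$

The map $\mathcal M$ is self-adjoint and does not depend on the trajectory. Its eigenvectors are $v_iv_j^\top$, with eigenvalues $(1+\lambda_i)/(1+\lambda_j)\in[1/2,2]$. Such an eigenvalue is at least $1+r/2$ whenever $\lambda_i-\lambda_j\ge r$.

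*The functional at time $t$.* By Lemma 4.4, $\psi_r(P_t)>\eta_0/8$. We choose unit vectors $u\in\ker P_t$ and $w\in\operatorname{ran}P_t$ as follows.

- If $\|\Pi_-P_t\|>\eta_0/8$, take $w$ with $\|\Pi_-w\|>\eta_0/8$. Since $\|\Pi(I-P_t)\|=\|(I-\Pi)P_t\|\ge\|\Pi_-P_t\|$, we can take $u$ with $\|\Pi u\|>\eta_0/8$.
- Otherwise, take $u$ with $\|\Pi_+u\|>\eta_0/8$, and take $w$ orthogonal to $v_1,\dots,v_{k-1}$.

Set $\Xi_t=uw^\top$ and $\gamma=(\eta_0/8)^2$. In both cases, the component of $\Xi_t$ on the eigenvalues of $\mathcal M$ in $[1+r/2,2]$ has norm at least $\gamma$.

*An almost monotone quotient.* Let $\chi$ equal $0$ below $1+r/4$, equal $1$ above $1+r/2$, and be linear in between. Put

$$q(\Xi)=\langle\Xi,\chi(\mathcal M)\Xi\rangle/\|\Xi\|_F^2.$$

Then $q(\Xi_t)\ge\gamma^2$. We claim that

$$q(\Xi_{i-1})\ge q(\Xi_i)-C\epsilon^2/r.\tag{14}$$

Normalize $\|\Xi_i\|_F=1$. Let $\phi=\chi-q(\Xi_i)$, and let $x_0\in[1+r/4,1+r/2]$ be a zero of $\phi$. Since $\phi$ is nondecreasing and $(4/r)$-Lipschitz,

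$$(x^2-x_0^2)\phi(x)\ge(r/4)\phi(x)^2\qquad(x>0).$$

Put $a=\|\phi(\mathcal M)\Xi_i\|_F$. Using (13) and $\langle\Xi_i,\phi(\mathcal M)\Xi_i\rangle=0$, we get

$$\langle\Xi_{i-1},\phi(\mathcal M)\Xi_{i-1}\rangle\ge(r/4)a^2-4a\|e_i\|_F-\|e_i\|_F^2\ge-C\epsilon^2/r.$$

Dividing by $\|\Xi_{i-1}\|_F^2\ge1/16$ proves (14).

*Growth.* For small $c_2$, inequality (14) and $\epsilon^2t\le c_2r$ give $q(\Xi_i)\ge\gamma^2/4$ for all $i$. Let $y_i$ be the norm of the component of $\Xi_i$ on the eigenvalues at least $1+r/4$. Then $y_i\ge(\gamma/2)\|\Xi_i\|_F$. By (13) and $\epsilon\le c_2r$,

$$y_{i-1}\ge(1+r/4-C\epsilon/\gamma)\,y_i\ge e^{r/8}y_i.$$

Hence $\|\Xi_0\|_F\ge\gamma e^{rt/8}$.

Apply (12) once more, with the constant matrix $g=W$. This gives $\Xi=W^\top\Xi_0W^{-\top}\in\mathcal T_U$, with $\|\Xi\|_F\ge\|\Xi_0\|_F/2$, and

$$\|P_t'(0)\|\ge|u^\top P_t'(0)w|=|\langle\Xi,\Omega U-U\Omega\rangle|=|\langle\Xi,\Omega\rangle|.$$

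The skew-symmetric part of $\Xi$ has norm $\|\Xi\|_F/\sqrt2$, and $\Omega$ is uniform on a sphere of dimension less than $n^2$. Thus $\mathbb E_\Omega|\langle\Xi,\Omega\rangle|\ge c\|\Xi\|_F/n$. ∎

### Proof of Lemma 4.9

Rescale so that $\omega=[-1/2,1/2]$. Write $\mathbb D(s,x)$ for the disc with center $s$ and radius $x$. Cauchy's estimate gives $\|Z'\|\le\Lambda$ on $\mathbb D(0,3)$. Every subinterval of length at most $1/(8\Lambda)$ is therefore flat, which proves (a).

For (b), let $S=\{s\in\omega:\|Z(s)\|\le2\}$, and put

$$v=\max\{0,\log(\|Z\|/4)\}.$$

This function is continuous and subharmonic, with $0\le v\le\log\Lambda$. It vanishes on $\mathbb D(s,1/\Lambda)$ for every $s\in S$.

Let $\nu$ be its Riesz measure, and let $\bar v(s,x)$ be its mean on the circle with center $s$ and radius $x$. Jensen's formula (see Ransford, 1995) states that

$$\bar v(s,y)-\bar v(s,x)=\int_x^y\nu(\mathbb D(s,z))\,\frac{dz}z.\tag{15}$$

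Taking $s=0$, $x=2$ and $y=3$ gives $\nu(\mathbb D(0,2))\le C\log\Lambda$.

Call a dyadic subinterval $\omega'$ *heavy* if it has length at most $1/16$, meets $S$, and satisfies $\sup_{\mathbb D_{\omega'}}v>1$. For a heavy interval, pick $s\in\omega'\cap S$. Since $\mathbb D_{\omega'}\subset\mathbb D(s,5|\omega'|)$, we must have $5|\omega'|>1/\Lambda$. Heavy intervals thus have at most $C\log\Lambda$ different lengths.

The Poisson kernel of a disc is at most $3$ on the concentric disc of half the radius. As $v\ge0$, this gives $\bar v(s,10|\omega'|)\ge1/3$. Formula (15), with $x=1/\Lambda$ and $y=10|\omega'|<1$, now gives

$$\nu\big(\mathbb D(s,10|\omega'|)\big)\ge\frac1{3\log\Lambda}.$$

For a given length, these discs lie in $\mathbb D(0,2)$ and have bounded overlap. Each length therefore accounts for at most $C\log^2\Lambda$ heavy intervals, and there are at most $C\log^3\Lambda$ in all.

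Start from the $16$ dyadic intervals of length $1/16$, and bisect heavy intervals until none remains. This produces at most $C\log^3\Lambda$ intervals. For each one that meets $S$, we have $\|Z\|\le4e$ on its disc. Part (a) splits it into a bounded number of flat intervals. ∎

### Proof of Lemma 4.10

*Bounded multipliers.* For integers $1\le m\le N$ and $0\le u\le2m$, put $\mathcal K_u=\mathcal M^u(1+\mathcal M^{2m})^{-1}$. These maps preserve real matrices, and

$$\mathcal M\mathcal K_u=\mathcal K_{u+1},\qquad\mathcal K_0+\mathcal K_{2m}=1.$$

We bound them as operators for the spectral norm. Mellin inversion gives

$$\frac{x^a}{1+x}=\frac12\int_{\mathbb R}\frac{x^{-i\xi}}{\sin\pi(a+i\xi)}\,d\xi\qquad(x>0,\ 0<a<1).$$

Apply this with $x=\mathcal M^{2m}$ and $a=u/(2m)$. Imaginary powers of $\mathcal M$ are unitary conjugations, and $|\sin\pi(a+i\xi)|^2=\sin^2\pi a+\sinh^2\pi\xi$. Hence

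$$\|\mathcal K_m\|\le\frac12\int_{\mathbb R}\frac{d\xi}{\cosh\pi\xi}=\frac12,\qquad\|\mathcal K_u\|\le C\log(2m)\le C\ell.\tag{16}$$

The endpoint cases $u=0$ and $u=2m$ follow from their neighbors, since $\|\mathcal M^{\pm1}\|\le4$.

*One elimination.* Suppose that a sequence $(R_t)_{t\in\mathbb Z}$ is supported on $m\mathbb Z$, and that $\beta=\max_t\|R_t\|\le c/\ell$. For each odd multiple $a$ of $m$, the contraction principle gives a solution of

$$Y_a=R_a(I-\mathcal K_{2m}Y_a),\qquad Y_a=R_a+O(\ell\beta^2).$$

Define

$$G_t=\begin{cases}I-\mathcal K_{2m+t-a}Y_a,&a-m\le t<a,\\ I+\mathcal K_{t-a}Y_a,&a\le t<a+m.\end{cases}$$

Then $\|G_t-I\|\le C\ell\beta$. Define a new sequence $R^+$ by

$$(I+R_t)MG_{t-1}=G_t(I+R_t^+)M.\tag{17}$$

If $t\notin m\mathbb Z$, then $\mathcal MG_{t-1}=G_t$, so $R_t^+=0$. At an odd multiple $a$,

$$(I+R_a)\,\mathcal MG_{a-1}=I-\mathcal K_{2m}Y_a+Y_a=G_a,$$

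so $R_a^+=0$ as well. At an even multiple $t$,

$$I+R_t^+=(I-\mathcal K_mY_{t+m})^{-1}(I+R_t)(I+\mathcal K_mY_{t-m}).$$

Thus $R^+$ is supported on $2m\mathbb Z$, where

$$R_t^+=R_t+\mathcal K_m(R_{t-m}+R_{t+m})+O(\ell\beta^2).\tag{18}$$

*Iteration.* Extend the given sequence by zero and call it $R^{(0)}$. For $m=2^j\le N$, let the elimination turn $R^{(j)}$ into $R^{(j+1)}$, with matrices $G^{(j)}_t$. Let $\bar R^{(j)}$ be defined by the same recursion (18) without its error term.

Then $\bar R^{(j)}_t=\sum_u\mathcal C^{(j)}_{t,u}R_u$ for deterministic linear maps $\mathcal C^{(j)}_{t,u}$ that vanish when $|t-u|\ge2^j$. Since $\|\mathcal K_m\|\le1/2$, induction gives $\sum_t\|\mathcal C^{(j)}_{t,u}\|\le1$. So $\bar R^{(j)}_t$ is a sum of fewer than $2^{j+1}$ martingale differences, each of norm at most $\sigma$.

By the matrix Azuma inequality, a sum of $q$ such $n\times n$ differences has norm at least $x$ with probability at most $2n\,e^{-x^2/(8q\sigma^2)}$ (Tropp, 2012, Theorem 7.1, applied to Hermitian dilations). There are $O(N)$ relevant pairs $(j,t)$. With probability at least $1-\delta$, all of them satisfy

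$$\|\bar R^{(j)}_t\|\le\beta_j:=C\sigma\sqrt{2^j\ell}.$$

On this event, put $z_j=\max_t\|R^{(j)}_t-\bar R^{(j)}_t\|$, so that $z_0=0$. Suppose that $z_i\le\beta_i$ for all $i\le j$. The hypothesis on $\sigma$ makes $\ell^2\beta_j$ smaller than any required constant, so the eliminations up to level $j$ are defined. By (18), $z_{i+1}\le2z_i+C\ell\beta_i^2$. Consequently,

$$z_{j+1}\le C\ell\sum_{i\le j}2^{j-i}\beta_i^2=C\ell(j+1)\beta_j^2\le\beta_{j+1}.$$

By induction all the eliminations are defined, and $\|G^{(j)}_t-I\|\le C\ell\beta_j$.

The final sequence is supported on multiples of an integer larger than $N$, so it vanishes at $1,\dots,N$. Put $W_t=G^{(0)}_tG^{(1)}_t\cdots$. Composing the identities (17) gives $(I+R_{t+1})MW_t=W_{t+1}M$. Finally,

$$\|W_t-I\|\le C\ell\sum_j\beta_j\le C\sigma\sqrt N\,\ell^{3/2}.\qquad∎$$
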